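\documentclass[letterpaper,conference]{ieeeconf}
\usepackage[top=53pt, left=54pt, right=54pt, bottom=56pt]{geometry}
\let\proof\relax\let\endproof\relax
\usepackage{amsthm,amsmath,amssymb,mathtools}
\usepackage{cite}
\usepackage[T1]{fontenc}
\usepackage{enumerate}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\diag}{diag}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\jw}{\mathrm{j}\omega}

\title{\LARGE \bf A Circle Criterion for Uniqueness of Linear Feedback Nash Equilibria in Linear-Quadratic Differential Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
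\maketitle

\begin{abstract}
The inverse problem of linear-quadratic differential games asks for costs under which a prescribed profile of feedback strategies is a Nash equilibrium. A leader who wants the profile to be played also needs it to be the only equilibrium. We show that this can fail for every cost that solves the inverse problem. Our main result is a frequency-domain sufficient condition, evaluated at one equilibrium, that excludes all other stabilizing stationary linear equilibria, including those that use the state of an arbitrary stable linear filter. It applies to any number of players, states, and inputs, and it consists of a rank condition and a circle criterion whose radius cannot be increased. We deduce uniqueness for sufficiently impatient players when the state weights are positive definite and the control weights satisfy $R_{ij}\prec 2R_{jj}$, and we show that the constant $2$ is optimal. Under the same bound on the control weights, a leader who knows the costs and keeps a running account of each player's deviations can make any stabilizing profile the outcome of the only such equilibrium, by adding nonnegative penalties on the state and the accounts.
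\end{abstract}

\section{Introduction}

Linear-quadratic differential games are the basic model of self-interested players who act on a common dynamical system \cite{basar,engwerda}. Their stationary linear feedback Nash equilibria correspond to the stabilizing solutions of coupled algebraic Riccati equations. A single Riccati equation has at most one stabilizing solution. The coupled equations can have many, and the model then does not predict what the players will do.

This matters for the inverse problem, in which a profile of strategies is given and the costs are sought. The costs that make the profile Nash form a convex set \cite{ratliff,inga}. Huang, Zhang, and Zhu \cite{hzz} posed the problem as that of a leader who chooses the costs in order to implant the profile. Building on Kalman \cite{kalman}, they gave a frequency-domain test, for fixed control weights, of whether such costs exist. They also showed that penalties on other players' actions can be replaced by penalties on the state. These results make the profile \emph{an} equilibrium, whereas the leader's goal is that it be \emph{the} equilibrium. In implementation theory this is the difference between weak and full implementation \cite{maskin}. It also arises in identification: for a descriptor model of shared steering, Kumar and Reddy \cite{kumar} recover costs that explain the observed profile and admit a second equilibrium with different behavior.

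What is missing is a way to certify uniqueness. For a scalar state the equilibria can be enumerated, and there is a detailed theory in continuous time \cite{engwerda,engwerda16} and in discrete time \cite{nortmann,cavalagli}. For multivariable games that do not reduce to one Riccati equation, the results known to us give existence under norm bounds \cite{pmc} or are local. The local ones include the analysis of weakly coupled systems \cite{mukaidani} and of the game Hessian at an equilibrium \cite{thoemmes}. They do not exclude a distant equilibrium, because the set of stabilizing profiles is unbounded and in general not convex.

In this paper, we show that frequency responses computed at one equilibrium can exclude all the others. Throughout, equilibria are stationary, linear, and stabilizing. The key fact is that a pair of equilibria satisfies an integral identity of Bode type, provided one of them meets a rank condition. We obtain the following results.
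\begin{itemize}
\item A rank condition and a circle criterion together imply global uniqueness (Theorem~\ref{thm:main}). The criterion is a matrix inequality whose size depends only on the number of inputs. It requires neither weak coupling nor small gains: it covers every symmetric passive profile of a stable plant with one shared actuator and no cross penalties (Corollary~\ref{cor:passive}).
\item If $Q_i\succ0$ and $R_{ij}\prec2R_{jj}$, then for any plant there is exactly one equilibrium once the discount rate is large. The constant $2$ is optimal (Theorem~\ref{thm:impatient}).
\item The leader's problem, with uniqueness required, can be unsolvable within the cost class of \cite{hzz} although the profile can be made Nash (Proposition~\ref{prop:scalar}). With one added state per input it is solvable for every stabilizing profile, starting from any known costs with $R_{ij}\prec2R_{jj}$ (Theorem~\ref{thm:implement}).
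\end{itemize}
The same method shows that, without cross penalties, no equilibrium has more total damping than a cooperative solution (Proposition~\ref{prop:free}).

The ingredients are classical. They are the Kalman equation \cite{kalman,hzz}, the Bode integral \cite{freudenberg}, and Carleman's inequality for the regularized determinant \cite{simon}. Transfer-function methods were applied to the non-symmetric Riccati equations of Nash games in \cite{kremer}, and incentives with memory go back to \cite{selbuz}. To our knowledge, the identity between two equilibria and the resulting uniqueness theorems are new.

\subsection{Notation}
The closed right half-plane is $\mathbb{C}_+$. A prime denotes the transpose, a star the conjugate transpose, and $G^\sim(s)=G(-s)'$. A real rational matrix is \emph{stable} if it is proper and has no pole in $\mathbb{C}_+$. We write $|\cdot|$ for the Euclidean and spectral norms, $\|\cdot\|$ for the Frobenius norm, and $\langle X,Y\rangle=\re\tr(X^*Y)$. The vector of ones is $\one$. An integral without limits is taken over $\omega\in\mathbb{R}$ with $s=\jw$.

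\section{Problem Formulation}

Consider $N$ players with dynamics and costs
\begin{gather}
\dot x=Ax+\sum_{i=1}^N B_iu_i=Ax+Bu,\label{eq:dyn}\\
J_i=\int_0^\infty \big(x'Q_ix+u'R_iu\big)\,dt.\label{eq:cost}
\end{gather}
Here $x\in\mathbb{R}^n$, $u_i\in\mathbb{R}^{m_i}$, each $B_i$ has full column rank, and $R_i=\diag(R_{i1},\dots,R_{iN})$. As in \cite{hzz}, admissible costs have $Q_i\succeq0$, $R_{ii}\succ0$, and $R_{ij}\succeq0$. We call them \emph{fair} if $R_{ij}=0$ for $j\ne i$.

Let $m=\sum_i m_i$ and let $E_i$ be the $i$th block column of $I_m$, so that $B_i=BE_i$. After a change of input coordinates, we assume that
$$R_{ii}=I\quad\text{for all } i.$$
The condition $R_{ij}\prec2R_{jj}$ for all $i,j$ then reads $R_i\prec2I$ for all $i$.

A profile is a feedback $u=-Kx$ with block rows $K_i=E_i'K$. It is stabilizing if $A_K=A-BK$ is Hurwitz.

\begin{definition}
A stabilizing profile $K$ is a (feedback Nash) equilibrium if, for every $i$ and every initial state, no change of $K_i$ that keeps the profile stabilizing decreases $J_i$.
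\end{definition}

For stabilizing $K$, define $P_i$ and $F_i$ by
\begin{equation}\label{eq:lyap}
\begin{gathered}
A_K'P_i+P_iA_K+Q_i+K'R_iK=0,\\
F_i=B'P_i-R_iK.
\end{gathered}
\end{equation}

\begin{theorem}[{\cite[Theorem 4]{ebs}, \cite{engwerda}}]\label{thm:known}
A stabilizing profile $K$ is an equilibrium if and only if $K_i=B_i'P_i$, that is, $E_i'F_i=0$, for every $i$.
\end{theorem}

Players may also remember the past or react to signals that do not enter the costs. The next definition allows for both.

\begin{definition}
An extension of the game appends to (\ref{eq:dyn}) a finite-dimensional filter
$$\dot\zeta=A_\zeta\zeta+A_{\zeta x}x+B_\zeta u$$
with $A_\zeta$ Hurwitz. The costs are unchanged, and the state is $(x,\zeta)$. An equilibrium $K$ is \emph{strongly unique} if $[K\ 0]$ is the only equilibrium of every extension, including the game itself.
\end{definition}

By Theorem~\ref{thm:known}, $[K\ 0]$ is an equilibrium of every extension whenever $K$ is an equilibrium.

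The leader has a stabilizing target $K^\dag$ and wants it to be played in every equilibrium. Two scalar examples show that this is a different problem from making $K^\dag$ Nash.

\begin{proposition}\label{prop:scalar}
Let $\dot x=ax+u_1+u_2$.
\begin{enumerate}[(i)]
\item Let $3/2<k<2$, $a=2k-1$, and $K^\dag=(k,k)'$. Some admissible costs make $K^\dag$ an equilibrium, and all such costs have a second equilibrium.
\item Let $a=1$ and $K^\dag=(3/2,1/2)'$. Some admissible costs make $K^\dag$ the only equilibrium, but no fair costs do.
\end{enumerate}
\end{proposition}
\begin{proof}
Scale each cost so that $R_{ii}=1$. Write $q_i$ for the state weight and $r_i$ for the cross weight of player $i$.

(i) By Theorem~\ref{thm:known}, $K^\dag$ is an equilibrium exactly when $q_i+r_ik^2=k(2-k)$, which is feasible. The best response of player $i$ to a gain $t$ is then
$$\phi_i(t)=a-t+\sqrt{(a-t)^2+q_i+r_it^2}\ge0.$$
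The radicand is positive, so this response is stabilizing. We have $\phi_i'(k)=-k+r_ik\le2-2k<-1$. Hence $\phi_1(\phi_2(t))<t$ for $t$ slightly below $k$. Since $\phi_1(\phi_2(0))\ge0$, there is a fixed point in $[0,k)$, which gives a second equilibrium.

(ii) Fair costs force $q_1=q_2=3/4$, so $(1/2,3/2)'$ is also an equilibrium. If both running costs are proportional to $u_1^2+3u_2^2$, an equilibrium has the form $(p,p/3)'$ with $2p=4p^2/3$. Only $p=3/2$ is stabilizing.
\end{proof}

Thus cross penalties, which are redundant for making a profile Nash \cite{hzz}, are not redundant for making it unique.

\section{Main Results}

For a stabilizing profile $K$, define
$$
\begin{gathered}
X=(sI-A_K)^{-1}B,\qquad S=I-KX,\\
\Pi_i=X^\sim Q_iX+S^\sim R_iS.
\end{gathered}
$$
If $u=-Kx+v$, then $X$ and $S$ map the deviation $v$ to $x$ and $u$. The matrix $\Pi_i(\jw)\succeq0$ gives the cost to player $i$ of a joint deviation at frequency $\omega$. For an $m\times m$ matrix $\Delta$, put
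\begin{equation}\label{eq:defs}
\begin{gathered}
\cP\Delta=\begin{bmatrix}\Pi_1\Delta E_1&\cdots&\Pi_N\Delta E_N\end{bmatrix},\\
C=\cP I,\qquad \cZ\Delta=(\cP\Delta)\,C^{-1}.
\end{gathered}
\end{equation}
At each frequency at which $C$ is invertible, $\cZ$ is a linear map on $\mathbb{C}^{m\times m}$.

By (\ref{eq:lyap}), $Q_i+K'R_iK=(-sI-A_K')P_i+P_i(sI-A_K)$. Multiplying by $X^\sim$ on the left and $X$ on the right gives
\begin{equation}\label{eq:popov}
\Pi_i=R_i+F_iX+X^\sim F_i'.
\end{equation}
If $K$ is an equilibrium, Theorem~\ref{thm:known} therefore yields
\begin{equation}\label{eq:kalman}
CE_i=E_i+F_iXE_i,\qquad E_i'\Pi_iE_i=I.
\end{equation}
The second identity is the Kalman equation of \cite{hzz}. It says that the diagonal blocks of $C$ are identity matrices. The first says that the whole of $C-I$ is stable and strictly proper. The off-diagonal blocks describe the externalities between players, and they are what we use to study uniqueness.

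\subsection{A criterion for uniqueness}

\begin{theorem}\label{thm:main}
An equilibrium $K$ is strongly unique if both conditions below hold.
\begin{enumerate}[(a)]
\item Rank condition: $\det C(s)\ne0$ for all $s\in\mathbb{C}_+$.
\item Circle criterion: for all $\omega\in\mathbb{R}$ and all $\Delta\in\mathbb{C}^{m\times m}$ with $\cZ(\jw)\Delta\neq0$,
\begin{equation}\label{eq:circle}
\|\Delta-\cZ(\jw)\Delta\|<\|\Delta\|.
\end{equation}
\end{enumerate}
If (a) holds and (b) holds for those $\Delta$ that vanish on $\ker B$, then $K$ is the only equilibrium of the game itself. Conversely, if $\det C$ has a zero with positive real part, then $K$ is not strongly unique.
\end{theorem}

Condition (b) confines the nonzero eigenvalues of $\cZ(\jw)$ to the disc with center $1$ and radius $1$. It is implied by the $m^2\times m^2$ matrix inequality $\cZ+\cZ^*\succ\cZ^*\cZ$. For a single player, or for players with identical costs, $\cZ$ is the identity and lies at the center of the disc.

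To prove the theorem, we compare $K$ with another stabilizing profile $\hat K=K+D$. Its associated quantities carry hats, and $\hat A=A_{\hat K}$. Let
$$\Delta=-D\hat X,\qquad W=I+\Delta,\qquad M=\cP W.$$
From $(sI-A_K)\hat X=BW$ we get $\hat X=XW$ and $\hat S=SW$. Hence
\begin{equation}\label{eq:change}
\begin{gathered}
\hat\Pi_i=W^\sim\Pi_iW,\qquad \hat C=W^\sim M,\\
\det W=\det(sI-A_K)/\det(sI-\hat A).
\end{gathered}
\end{equation}
Subtracting the two Lyapunov equations gives
\begin{equation}\label{eq:diff}
\hat P_i-P_i=\!\int_0^\infty\!\! e^{\hat A't}(D'R_iD-D'F_i-F_i'D)e^{\hat At}dt.
\end{equation}
For a square matrix $Y$, define
$$\psi(Y)=\log|\det(I+Y)|-\re\tr Y.$$

\begin{proposition}\label{prop:bode}
Let $K$ and $\hat K$ be equilibria, let $K$ satisfy (a), and put $Y=\cZ\Delta$. Then
\begin{equation}\label{eq:bode}
\int\big(\psi(Y)-\langle\Delta,Y\rangle\big)=2\pi\sum_z\re z,
\end{equation}
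where $z$ runs over the zeros of $\det\hat C$ in $\mathbb{C}_+$, counted with multiplicity. Consequently,
\begin{equation}\label{eq:key}
\int\Big(\langle\Delta,Y\rangle-\tfrac12\|Y\|^2\Big)\le0.
\end{equation}
Moreover, $Y\equiv0$ implies $\hat K=K$.
\end{proposition}
\begin{proof}
By (\ref{eq:kalman}) and (a), $U=\hat CC^{-1}$ is stable with $U(\infty)=I$. Since $M=C+\cP\Delta$, (\ref{eq:change}) gives
$$U=(I+\Delta^\sim)(I+Y).$$
On the imaginary axis it follows that
$$\psi(U-I)=\psi(\Delta)+\psi(Y)-\langle\Delta,Y\rangle.$$
Apply Lemma~\ref{lem:bode} of the Appendix to $U-I$ and to $\Delta$. The zeros of $\det U$ in $\mathbb{C}_+$ are those of $\det\hat C$, and $\det W$ has none by (\ref{eq:change}). This proves (\ref{eq:bode}). Lemma~\ref{lem:carleman} then gives (\ref{eq:key}).

Suppose $Y\equiv0$. Then $W$ and $W^\sim=U$ are both stable, so $W$ is constant and equals $I$. Hence $De^{\hat At}B=0$ and $e^{\hat At}B=e^{A_Kt}B$ for all $t$. Let $c(t)$ be the impulse response of $C-I$, whose $i$th block column is $F_ie^{A_Kt}B_i$. By (\ref{eq:diff}), the equilibrium conditions $E_i'D=B_i'(\hat P_i-P_i)$ become
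\begin{equation}\label{eq:linear}
D+\int_0^\infty c(t)'De^{\hat At}\,dt=0.
\end{equation}
Choose a complex basis $\xi_1,\dots,\xi_n$ in which $\hat A$ is upper triangular, with diagonal entries $\lambda_k$. If $D\xi_l=0$ for all $l<k$, then $De^{\hat At}\xi_k=e^{\lambda_kt}D\xi_k$, and (\ref{eq:linear}) gives $C(-\lambda_k)'D\xi_k=0$. As $-\lambda_k\in\mathbb{C}_+$, (a) implies $D\xi_k=0$. By induction, $D=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\hat K$ be an equilibrium. The integrand in (\ref{eq:key}) equals $\frac12(\|\Delta\|^2-\|\Delta-Y\|^2)$. It is continuous and zero where $Y=0$, and by (b) it is positive elsewhere. Hence $Y\equiv0$ and $\hat K=K$. Since $\Delta=-D(sI-\hat A)^{-1}B$ vanishes on $\ker B$, only such matrices were used.

In any extension, $[K\ 0]$ has the same $S$, $\Pi_i$, $C$, and $\cZ$ as $K$. If (b) holds for all $\Delta$, the argument applies to the extension and proves strong uniqueness.

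For the converse, let $C(s_0)'\nu=0$ with $\re s_0>0$ and $\nu\ne0$. Append the filter $\dot\zeta=-s_0\zeta$ with $\zeta\in\mathbb{C}\cong\mathbb{R}^2$, and let $D$ be the nonzero map $(x,\zeta)\mapsto\re(\nu\zeta)$. The profile $[K\ 0]+D$ is stabilizing, and $W=I$ because the inputs do not affect $\zeta$. Its equilibrium conditions therefore reduce to (\ref{eq:linear}). The left side of (\ref{eq:linear}) sends $(x,\zeta)$ to $\re(C(s_0)'\nu\zeta)=0$, so this profile is a second equilibrium.
\end{proof}

\begin{remark}
The last construction is the familiar indeterminacy of linear rational expectations models \cite{blanchard}. Also, $\psi$ is invariant under similarity. The same proof therefore allows (\ref{eq:circle}) to be replaced by
$$\|T(\cZ\Delta)T^{-1}\|^2<2\langle\Delta,\cZ\Delta\rangle$$
for any invertible scaling $T=T(\omega)$.
\end{remark}

The following class has arbitrary state dimension and arbitrarily large gains. The test involves only the plant and the profile.

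\begin{corollary}\label{cor:passive}
Let $N\ge2$, let $A$ be Hurwitz, and let $B_i=b\in\mathbb{R}^n$ for all $i$, with $(A,b)$ controllable. Let $K_i^\dag=k$ for all $i$, where $L(s)=k(sI-A)^{-1}b$ satisfies $\re L\ge0$ on $\mathbb{C}_+$. Then some fair costs make $K^\dag$ an equilibrium, and under all such costs it is the only equilibrium.
\end{corollary}
\begin{proof}
The profile is stabilizing because $1+NL\neq0$ on $\mathbb{C}_+$. The positive real lemma gives $P=P'$ with $A'P+PA\preceq0$ and $b'P=k$. By Theorem~\ref{thm:known}, the fair costs with $R_{ii}=1$ and $Q_i=(2N-1)k'k-A'P-PA$ make $K^\dag$ an equilibrium.

Take any fair costs with this property, scaled so that $R_{ii}=1$. Then $F_i=(\one-E_i)k$. With $g=L/(1+NL)$, we have on the imaginary axis
$$\Pi_i=E_iE_i'+g(\one-E_i)\one'+\bar g\,\one(\one-E_i)',$$
and $C=(1-g)I+g\one\one'$. Put
$$w_1=\frac1{1+(2N-1)L},\qquad w_2=\frac1{1+(N-1)L}.$$
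Both satisfy $|w_l|^2\le\re w_l$, and hence $|w_l|\le1$, on $\mathbb{C}_+$. There $C$ is invertible, and $C^{-1}$ acts on $\one$ and on $\one^\perp$, respectively, as
$$\beta=\frac{N+(N-1)w_1}{2N-1},\qquad\gamma=\frac{N-w_2}{N-1}.$$
So (a) holds. Note that $(1-Ng)\beta=w_1$ and $(1-Ng)\gamma=w_2$.

The matrices that vanish on $\ker B$ are $\Delta=\delta\one'$. The Hermitian form $f(\delta)=\|\Delta\|^2-\|\Delta-\cZ\Delta\|^2$ is invariant under permutations of the players. It thus suffices to show that $f$ is positive on $\one$ and on $\one^\perp$.

For $\delta=\one$, we have $\cP\Delta=(1-Ng)I+(Ng+(N-1)\bar g)\one\one'$, which gives
\begin{equation}\label{eq:sym}
f(\one)=N^2-(N-1)^2|w_1|^2-(N-1)|w_2|^2.
\end{equation}
This is positive. For $\one'\delta=0$ and $|\delta|=1$, we have $\cP\Delta=\diag(\delta)-\bar g\one\delta'$. Then $\langle\Delta,\cZ\Delta\rangle=\re\beta$ and
$$N\|\cZ\Delta\|^2=|\beta|^2+|w_2|^2+(N-2)|\gamma|^2,$$
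so that
$$Nf(\delta)=N^2-|N-\beta|^2-|w_2|^2-(N-2)|\gamma|^2.$$
The bounds $|N-\beta|\le2N(N-1)/(2N-1)$ and $|N-w_2|^2\le N^2-(2N-1)|w_2|^2$ yield
$$N(N-1)^2f(\delta)\ge\frac{N^2(N^2+N-1)}{(2N-1)^2}+(N^2-3N+1)|w_2|^2.$$
The right side is positive for $N\ge3$ and is at least $20/9-1$ for $N=2$. Theorem~\ref{thm:main} applies.
\end{proof}

\begin{remark}\label{rem:notnec}
The circle criterion is not necessary for uniqueness. Take $\dot x=0.6x+u_1+u_2$ with fair costs and $q_i=0.96$. An asymmetric equilibrium would satisfy $K_1+K_2=1.2$ and $K_1K_2=0.96$, which is impossible, and the only symmetric one is $(0.8,0.8)'$. At $\omega=0$, however, $g=0.8$ and $w_2=-3$, so (\ref{eq:sym}) is negative.
\end{remark}

\subsection{Impatient players and expensive control}

The next two theorems share an estimate. Put
$$H=C^{-1}-I,\qquad\eta^2=\langle\Delta,\cP\Delta\rangle=\sum_i\|\Pi_i^{1/2}\Delta E_i\|^2.$$
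If $\Pi_i\preceq\rho I$ for all $i$, then $\|\cP\Delta\|^2\le\rho\eta^2$. Hence $Y=\cZ\Delta$ satisfies
\begin{multline}\label{eq:basic}
\langle\Delta,Y\rangle-\tfrac12\|Y\|^2\\
\ge\Big(1-\frac\rho2|I+H|^2\Big)\eta^2+\langle\Delta,(\cP\Delta)H\rangle.
\end{multline}

As usual, the game discounted by $e^{-2rt}$ means the game with $A$ replaced by $A-rI$. In particular, stability refers to the discounted state.

\begin{theorem}\label{thm:impatient}
Suppose that $Q_i\succ0$ and $R_{ij}\prec2R_{jj}$ for all $i,j$.
\begin{enumerate}[(i)]
\item For any $A$, the game discounted by $e^{-2rt}$ has a strongly unique equilibrium for all sufficiently large $r$.
\item For Hurwitz $A$, the game with state weights $\epsilon Q_i$ has a strongly unique equilibrium for all sufficiently small $\epsilon>0$.
\end{enumerate}
If $2$ is replaced by a larger constant, both statements fail for large $N$. The right side of (\ref{eq:circle}) cannot be multiplied by any constant greater than $1$.
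\end{theorem}
\begin{proof}
Rescaling time and inputs turns the game in (i) into one with system matrix $\sqrt\epsilon A-I$ and state weights $\epsilon Q_i$, where $\epsilon=r^{-2}$. In both cases, then, the system matrix tends to a Hurwitz matrix as $\epsilon\to0$. Substitute $P_i=\epsilon\bar P_i$ and $K_i=\epsilon B_i'\bar P_i$ in (\ref{eq:lyap}) and divide by $\epsilon$. At $\epsilon=0$ we obtain $N$ nonsingular Lyapunov equations. The implicit function theorem gives an equilibrium with $K=O(\epsilon)$ and $F_i=O(\epsilon)$.

Let $\hat K$ be an equilibrium of an extension, and let $\Delta$, $W$, and $M$ compare it with $[K\ 0]$. The symbols $B$ and $X$ continue to refer to the original game. All constants below are independent of $\epsilon$, $\omega$, the extension, and $\hat K$.

\emph{Step 1: bounds at $K$.} Put $\chi=1/(1+|s|)$, and fix $\rho$ with $\max_i|R_i|<\rho<2$. On $\mathbb{C}_+$ we have $X=O(\chi)$. By (\ref{eq:kalman}), condition (a) holds for small $\epsilon$ and $H=O(\epsilon\chi)$. By (\ref{eq:popov}), $\Pi_i(\jw)\preceq\rho I$.

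Let $\Theta_i$ be the orthogonal projection onto the subspace $\mathcal V_i=\ran B'+\ran R_i$ of $\mathbb{C}^m$. For any $v$, we have $Bv=(sI-A_K)Xv$ and $v=Sv+KXv$. Since $Q_i\succ0$, these identities give constants $c_1,c_2>0$ with
\begin{equation}\label{eq:lower}
v^*\Pi_iv\ge c_1\big(\epsilon\chi^2|Bv|^2+v^*R_iv\big)\ge c_2\epsilon\chi^2|\Theta_iv|^2.
\end{equation}

\emph{Step 2: removing the directions outside $\mathcal V_i$.} The last term of (\ref{eq:basic}) involves components of $\Delta$ that (\ref{eq:lower}) does not control. We cancel them with a term whose integral is zero.

The Kalman equations for $K$ and $\hat K$ give $\|\Pi_i^{1/2}E_i\|^2=\|\Pi_i^{1/2}WE_i\|^2=m_i$. Hence $\eta\le2\sqrt m$. Define stable matrices $V$ and $\hat V$ by
$$VE_i=R_iSE_i,\qquad\hat VE_i=R_iSWE_i.$$
Since $V=I+O(\epsilon)$ on $\mathbb{C}_+$, its inverse is stable. Since $S^*R_iS\preceq\Pi_i$ on the imaginary axis, $\hat V-V=O(\eta)$ there. Let $\Gamma$ be the adjugate and $\tau$ the determinant of $V^{-1}\hat V$. Then $\Gamma$ is stable and $\hat V\Gamma=\tau V$. The adjugate is a polynomial map and $\eta$ is bounded, so $\Gamma-I=O(\eta)$. Put
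$$\Lambda=(I-\Gamma)H,\qquad\Xi=(M\Gamma-C)H.$$
Both are $O(\epsilon\chi\eta)$, because $M-C=\cP\Delta=O(\eta)$.

We claim that the columns of $\Xi E_i$ lie in $\mathcal V_i$. Using $CH=I-C$, write
$$\Xi=(M-\hat V)\Gamma H+\tau(V-C)H+(\tau-1)(I-C).$$
The matrix $\Pi_i-R_iS=X^\sim(Q_iX-K'R_iS)$ has range in $\ran B'$. The same is therefore true of $M-\hat V$ and $V-C$. Finally, $(I-C)E_i=R_i(I-S)E_i+(V-C)E_i$. This proves the claim, and (\ref{eq:lower}) gives
$$|\langle\Delta,\Xi\rangle|\le\sum_i\|\Theta_i\Delta E_i\|\,\|\Xi E_i\|=O(\sqrt\epsilon\,\eta^2).$$

The matrices $\Lambda$ and $\hat C-C=\cP\Delta+\Delta^\sim M$ are stable and strictly proper. By Cauchy's theorem, $\int\tr[(\hat C-C)\Lambda]=0$. Since $(\cP\Delta)H-M\Lambda=\Xi$, we obtain
$$\int\langle\Delta,(\cP\Delta)H\rangle=\int\Big(\langle\Delta,\Xi\rangle-\re\tr[(\cP\Delta)\Lambda]\Big).$$
The right side is $O(\sqrt\epsilon)\int\eta^2$.

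\emph{Step 3: conclusion.} Now (\ref{eq:key}) and (\ref{eq:basic}) give
$$\big(1-\rho/2-O(\sqrt\epsilon)\big)\int\eta^2\le0.$$
The integral is finite because $\Delta$ is stable and strictly proper. For small $\epsilon$ we get $\eta\equiv0$, so $Y\equiv0$. By Proposition~\ref{prop:bode}, $\hat K=[K\ 0]$.

\emph{Sharpness.} Let $c>2$, and choose $N$ so large that $\mu=(c-2)(N-1)-1>0$. Take $\dot x=ax+\sum_iu_i$, $Q_i=q$, and $R_{ij}=c$ for $j\ne i$. A stabilizing profile $k\one$ is an equilibrium exactly when
$$\mu k^2+2ak+q=0.$$
If $a<-\sqrt{\mu q}$, there are two distinct nonnegative roots, and both are stabilizing. This refutes (i) and (ii) for any constant above $c$. For $a=-1$ and $q=0$, the equilibrium $K=0$ is not unique, although $C=I$, $\Pi_i=R_i$, and $\|\Delta-\cZ\Delta\|\le(c-1)\|\Delta\|$. Let $c$ decrease to $2$.
\end{proof}

\subsection{The leader's problem}

Proposition~\ref{prop:scalar} shows that the leader needs an instrument beyond the choice of $Q_i$ and $R_{ij}$. Suppose that the players have costs (\ref{eq:cost}), known to the leader, and that the leader maintains a public account $z_i\in\mathbb{R}^{m_i}$ of each player's deviations from the target:
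\begin{equation}\label{eq:account}
\dot z_i=-z_i+u_i+K_i^\dag x.
\end{equation}
The leader adds to the running cost of player $i$ the penalty
\begin{equation}\label{eq:penalty}
|\kappa z_i+\Omega_ix|^2+\kappa|x|^2+\theta\kappa|z|^2.
\end{equation}
The result is a game of the form (\ref{eq:dyn})--(\ref{eq:cost}), with state $(x,z)$ and the same control weights.

We set $\theta=0$ if $[B_j]_{j\ne i}$ has full column rank for every $i$, and $\theta=1$ otherwise. In the first case, which includes all two-player games, a player is charged only for the shared state and his own account.

\begin{theorem}\label{thm:implement}
Suppose that $R_{ij}\prec2R_{jj}$ for all $i,j$, and let $K^\dag$ be any stabilizing profile. For every sufficiently large $\kappa$, there are matrices $\Omega_1,\dots,\Omega_N$ and $G$ such that
\begin{equation}\label{eq:impl}
u=-K^\dag x-\kappa Gz
\end{equation}
is the strongly unique equilibrium of the game with accounts (\ref{eq:account}) and penalties (\ref{eq:penalty}). If $z(0)=0$, then in this equilibrium $z\equiv0$ and $u\equiv-K^\dag x$.
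\end{theorem}
\begin{proof}
Let $\epsilon=1/\kappa$, $y=\kappa z$, $A^\dag=A-BK^\dag$, and $G_\epsilon=G+\epsilon I$. Write $\Omega$ for the collection of the $\Omega_i$. If a deviation $v$ is added to (\ref{eq:impl}), then
\begin{equation}\label{eq:fast}
\dot x=A^\dag x+B(v-Gy),\qquad\epsilon\dot y=-G_\epsilon y+v.
\end{equation}
For $G$ near $I$ the profile is stabilizing. Setting $v=0$ proves the last assertion of the theorem.

\emph{Step 1: decoupling.} We use the standard change of variables for two time scales \cite{kokotovic}. For $(G,\epsilon)$ near $(I,0)$, the equation
$$TG_\epsilon+\epsilon A^\dag T=BG$$
has a unique solution $T$. It is analytic in $(G,\epsilon)$ and equals $B$ at $\epsilon=0$. With $\tilde B=(I+A^\dag)TG^{-1}$ and $\xi=x-\epsilon Ty$, we have
$$\dot\xi=A^\dag\xi+\epsilon\tilde Bv.$$
In the coordinates $(\xi,y)$, write the closed-loop running cost of player $i$ and the matrix $P_i$ as
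$$
\begin{bmatrix}\epsilon^{-1}\Sigma_{i1}&\Sigma_{i2}'\\ \Sigma_{i2}&\Sigma_{i3}\end{bmatrix}
\quad\text{and}\quad
\begin{bmatrix}\epsilon^{-1}p_{i1}&\epsilon p_{i2}'\\ \epsilon p_{i2}&\epsilon p_{i3}\end{bmatrix}.
$$
The blocks $\Sigma_{il}$ are analytic in $(G,\Omega,\epsilon)$. At $\epsilon=0$ they are
$$
\begin{gathered}
\Sigma_{i1}=I,\qquad\Sigma_{i2}=G'R_iK^\dag+E_i\Omega_i+B',\\
\Sigma_{i3}=G'R_iG+E_iE_i'.
\end{gathered}
$$
The Lyapunov equation (\ref{eq:lyap}) splits into
$$
\begin{aligned}
{A^\dag}'p_{i1}+p_{i1}A^\dag&=-\Sigma_{i1},\\
G_\epsilon'p_{i2}-\epsilon p_{i2}A^\dag&=\Sigma_{i2},\\
G_\epsilon'p_{i3}+p_{i3}G_\epsilon&=\Sigma_{i3}.
\end{aligned}
$$
Thus the $p_{il}$ are analytic too, including at $\epsilon=0$. So are the two blocks of $F_i=[F_i^\xi\ F_i^y]$, namely
$$
\begin{aligned}
F_i^\xi&=\tilde B'p_{i1}+p_{i2}-R_iK^\dag,\\
F_i^y&=\epsilon^2\tilde B'p_{i2}'+p_{i3}-R_i(G+\epsilon K^\dag T).
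\end{aligned}
$$

\emph{Step 2: making (\ref{eq:impl}) an equilibrium.} We solve the equations $E_i'F_i=0$ for $(G,\Omega)$. Let $\bar R_i=R_i-E_iE_i'$, so that $\bar R_i\succeq0$ and $\bar R_iE_i=0$.

At $\epsilon=0$, $F_i^y$ does not depend on $\Omega$. At $G=I$ it equals $-\bar R_i/2$, so $E_i'F_i^y=0$. There the derivative of $p_{i3}$ in a direction $\tilde G$ is $(\tilde G'\bar R_i+\bar R_i\tilde G)/4$. Hence the derivative of $E_i'F_i^yE_j$ is $-\tilde G_{ii}$ for $j=i$, and
$$\tfrac14\tilde G_{ji}'R_{ij}-\tilde G_{ij}\qquad\text{for }j\ne i.$$
Since $|R_{ij}|<2$, these expressions all vanish only when $\tilde G=0$.

At $(G,\epsilon)=(I,0)$, $E_i'F_i^\xi$ equals $\Omega_i$ plus a constant matrix, so it vanishes for one value of $\Omega_i$. The Jacobian with respect to $(G,\Omega)$ at this solution is block triangular and nonsingular. The implicit function theorem gives a solution for all small $\epsilon$, with
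$$G=I+O(\epsilon),\qquad F_i^y=-\tfrac12\bar R_i+O(\epsilon),$$
and with $\Omega_i$ and $F_i^\xi$ bounded. By Theorem~\ref{thm:known}, (\ref{eq:impl}) is an equilibrium.

\emph{Step 3: uniqueness.} Let $h=1/(1+\epsilon s)$. Uniformly on $\mathbb{C}_+$, the two blocks of $X$ satisfy
$$
\begin{aligned}
\epsilon(sI-A^\dag)^{-1}\tilde B&=O(\epsilon|h|),\\
(\epsilon sI+G_\epsilon)^{-1}&=hI+O(\epsilon|h|).
\end{aligned}
$$
Therefore $F_iX=-\frac12h\bar R_i+O(\epsilon|h|)$. By (\ref{eq:kalman}), $C=I+O(\epsilon|h|)$, so (a) holds and $H=O(\epsilon|h|)$. Fix $\rho$ with $\max_i|R_i|<\rho<2$. By (\ref{eq:popov}), for small $\epsilon$,
$$\Pi_i(\jw)=R_i-(\re h)\bar R_i+O(\epsilon)\preceq\rho I.$$

For a lower bound, let $(x,y)$ be the response of (\ref{eq:fast}) to $v$ at $s=\jw$. The penalty alone gives
$$v^*\Pi_iv\ge|y_i+\Omega_ix|^2+\epsilon^{-1}|x|^2+\theta\epsilon|y|^2.$$
From (\ref{eq:fast}), $(sI-A^\dag)x=\epsilon(s+1)By$, so $\epsilon|By|=O(|x|)$. Thus $v^*\Pi_iv$ is at least a positive constant times
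$$|y_i|^2+\epsilon|By|^2+\theta\epsilon|y|^2.$$
If $\theta=0$, the map $y\mapsto(y_i,By)$ is injective. Also $|y|\ge|h||v|/2$. For either value of $\theta$ we conclude that $\Pi_i\succeq c_3\epsilon|h|^2I$, where $c_3>0$ is independent of $\epsilon$ and $\omega$.

For every $\Delta\in\mathbb{C}^{m\times m}$ it follows that
$$|\langle\Delta,(\cP\Delta)H\rangle|\le\|\Delta\|\sqrt\rho\,\eta\,|H|=O(\sqrt\epsilon\,\eta^2).$$
For small $\epsilon$, the right side of (\ref{eq:basic}) is then positive for all $\omega$ and all $\Delta\ne0$. This is condition (b), and Theorem~\ref{thm:main} applies.
\end{proof}

\begin{remark}
The bound on the control weights holds for all fair costs. For any other admissible costs, the leader can first enforce it by raising each $R_{jj}$, which is a charge on player $j$'s own input.

The target need not pass the test of \cite{hzz}, because (\ref{eq:impl}) differs from $K^\dag$ after a deviation. An additive disturbance in (\ref{eq:dyn}) leaves the accounts at zero, so the players respond to it exactly as $K^\dag$ prescribes. The terms of (\ref{eq:penalty}) in $x$ are still charged in equilibrium.
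\end{remark}

\subsection{A comparison with cooperative play}

The factorization (\ref{eq:change}) also constrains games with many equilibria. The number $-\tr A_K$ is the sum of the decay rates of the closed-loop modes. The following bound on it is a multivariable form of the free riding known from scalar models \cite{fershtman,basarzhu}.

\begin{proposition}\label{prop:free}
Let the costs be fair. Suppose that, for some weights $\alpha_i>0$, $K$ minimizes $\sum_i\alpha_iJ_i$ among stabilizing profiles for every initial state. Then every equilibrium $\hat K$ satisfies
$$-\tr A_{\hat K}\le-\tr A_K.$$
\end{proposition}
\begin{proof}
Absorb $\alpha_i$ into $J_i$, and change the input coordinates to restore $R_{ii}=I$. The summed cost then has control weight $I$. Its one-player Kalman equation is $\sum_i\Pi_i=I$, so $0\preceq\Pi_i\preceq I$ on the imaginary axis. By (\ref{eq:change}) and the Kalman equation for $\hat K$,
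$$\|M\|^2=\sum_i\|\Pi_iWE_i\|^2\le\sum_i\tr(E_i'\hat\Pi_iE_i)=m.$$
The arithmetic-geometric mean inequality gives $|\det M|\le1$. Since $\tr(\hat C-I)=0$, Lemma~\ref{lem:bode} yields
$$0\le\int\log|\det\hat C|\le\int\log|\det W|.$$
By (\ref{eq:change}) and (\ref{eq:log}), the last integral is $\pi(\tr A_{\hat K}-\tr A_K)$.
\end{proof}

\section{Conclusions}

The Kalman equation fixes the diagonal blocks of the matrix $C$ and is the basis for deciding whether a profile can be Nash. We have shown that the full matrices $\Pi_i$ provide a sufficient condition for the profile to be the only stabilizing stationary linear equilibrium. The underlying identity gives uniqueness for impatient players with positive definite state weights, under a bound on the cross weights whose constant is optimal. Under the same bound, a leader with accounts can fully implement any stabilizing profile.

The circle criterion is not necessary (Remark~\ref{rem:notnec}), and we have not characterized the profiles that can be made unique without added states. Nonlinear and time-varying strategies are also outside our results.

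\appendix

\subsection{Lemmas}

The first lemma is a form of the Bode integral \cite{freudenberg}, and the second is Carleman's inequality \cite{simon}.

\begin{lemma}\label{lem:bode}
Let $G$ be square, stable, and strictly proper. Then
$$\int\psi(G)=2\pi\sum_z\re z,$$
where $z$ runs over the zeros of $\det(I+G)$ in $\mathbb{C}_+$, counted with multiplicity.
\end{lemma}
\begin{proof}
The integrand is $O(\omega^{-2})$ and has at most logarithmic singularities, so it is integrable. Write $G=C_0(sI-A_0)^{-1}B_0$ with $A_0$ Hurwitz. Let $p_k$ and $z_k$ be the eigenvalues of $A_0$ and $A_0-B_0C_0$, so that
$$\det(I+G)=\prod_k\frac{s-z_k}{s-p_k}.$$
With integrals taken as limits over symmetric intervals,
\begin{equation}\label{eq:log}
\int\log\left|\frac{s-z}{s-p}\right|=\pi\big(|\re z|-|\re p|\big).
\end{equation}
Also, $\int(sI-A_0)^{-1}=\pi I$, so
$$\int\re\tr G=\pi\tr(C_0B_0)=\pi\sum_k\re(p_k-z_k).$$
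Subtracting gives $\int\psi(G)=\pi\sum_k(|\re z_k|+\re z_k)$.
\end{proof}

\begin{lemma}\label{lem:carleman}
Every square complex matrix $Y$ satisfies $\psi(Y)\le\frac12\|Y\|^2$.
\end{lemma}
\begin{proof}
Apply $\log t\le t-1$ to the eigenvalues of $(I+Y)^*(I+Y)$. This gives $2\log|\det(I+Y)|\le2\re\tr Y+\|Y\|^2$.
\end{proof}

\end{document}
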